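# THE PRICE OF AN UNKNOWN REFERENCE IN BUDGETED MEASUREMENT DESIGN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Partial audits can estimate a risk cheaply when their design is tuned to the law of the records. That law must itself be learned from paid measurements. We determine how much of the saving survives. The setting is a known loss in $[0,1]$ on $d$ binary coordinates, with unit costs, no free side information, $T\ge d\ln^2 d$ records, and expected budget $T$. In the worst case over losses, and over laws whose loss variance is above a fixed floor, the best ratio of mean-squared error to that of the true-reference design is $(1+o(1))\max\{1,d/\log_2(T/d)\}$ as $d\to\infty$. The lower bound allows biased estimators and fully sequential measurement. The upper bound uses one paid pilot and an unbiased score. Against an oracle whose partial audits read at most $k$ coordinates, with $\ln d\ll k\ll d$, the ratio falls from about $d/k$ to one as $\log_2T$ crosses $(1+o(1))k$. Matching an oracle can require audits outside its menu, even when that menu contains only single coordinates and the full record. Our procedure uses exhaustive search, so the results concern measurement cost and not computation.

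## 1 INTRODUCTION

A cheap measurement can replace an expensive one only after the relation between them has been learned. *Joint Measurement Design for Prediction under Observation-Policy Shift* (Anonymous, 2026), called JMD below, chooses partial audits and a loss reconstruction using a reference law. Its Proposition 6 compares this design with the one tuned to the true law. The comparison needs a reference with relative error below one at every state. JMD notes that a pilot may not supply this accuracy, and its experiments find that reference fitting can fail to repay its cost. It leaves open whether a better use of the budget could approach the true-reference design without such an assumption.

Consider a loss that equals the parity of a record. Suppose that, in the population at hand, the first $\ell$ coordinates determine this parity through an arbitrary table. An investigator who knows the table pays $\ell$ per record. An investigator who does not must pay about $d$ for each table entry. If the budget buys far fewer than $2^\ell$ entries, the cheap audit is useless, even when its coordinates are known.

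We show that this example gives the exact worst-case price of an unknown reference, including the leading constant. Full audits without a pilot lose a factor of at most about $d$. All learning together improves that guarantee by the factor $\log_2(T/d)$, until the ratio reaches one.

The matching upper bound meets a second obstacle. An optimal reconstruction can contain very large terms that cancel on rare records. A pilot may never see those records, and clipping the terms destroys the cancellation. We taper the terms on a logarithmic scale and repair the cancellation by auditing unions of their scopes. A separate lower bound shows that enlarging the menu is necessary.

**Position relative to prior work.** Optimal allocation among jointly sampled subsets is established when a covariance matrix is known (Schaden & Ullmann, 2020; Cowen-Breen et al., 2026). Berrett (2024) characterizes efficient estimation from incomplete samples at a fixed law. Xu et al. (2022) charge exploration to the budget in a linear model. We seek a guarantee that is uniform over laws in growing dimension. Our random-table prior follows the idea of Robins & Ritov (1997). The upper bound combines Maurey's sampling argument (Pisier, 1981), the nearly additive maps of Kalton & Peck (1979), and antithetic multilevel differences (Giles, 2015). Appendix A gives the comparison result by result.

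## 2 A PAID-AUDIT MODEL

We use the JMD model with an empty historical mask, a constant context, and a constant outcome. There are $T$ independent records with unknown law $p$ on $\{-1,1\}^d$, where $d\ge2$. A loss $g:\{-1,1\}^d\to[0,1]$ is known, and the target is $R_p=\mathbb E_p\,g$. Each coordinate read costs one unit. Expected total cost must be at most $T$ under every law. Write

$$\mathrm{MSE}_p=\mathbb E_p(\widehat R-R_p)^2,\qquad N=T/d,\qquad L=\log_2N.$$

Thus $N$ is the number of full records that the budget buys.

A *batch procedure* chooses one audit $A\subseteq[d]$ per record, possibly empty, using the results on earlier records. This class includes paid pilots and paid validation. A *sequential procedure* reads one coordinate at a time, from any record, using everything seen so far. Both may randomize and use any estimator.

The benchmark is JMD's true-reference optimum. It knows $p$, but must average single-record scores whose audit expectation equals $g(x)$ at every $x$. Give it the empty audit and the menu

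$$\mathcal M_k=\{A:1\le|A|\le k\}\cup\{[d]\},\qquad 1\le k\le d.$$

The infimum of its mean-squared error is $\Gamma_k(p,g)/T$, where

$$\sqrt{\Gamma_k(p,g)}=\inf\Big\{\sum_{A\in\mathcal M_k}\sqrt{|A|}\,\mathrm{sd}_p(h_A):\ g(x)=\sum_{A\in\mathcal M_k}h_A(x_A)\text{ for all }x\Big\}.\tag{1}$$

Appendix B verifies this formula. The triangle inequality and the choice $h_{[d]}=g$ give

$$\mathrm{Var}_p\,g\le\Gamma_d\le\Gamma_k\le d\,\mathrm{Var}_p\,g.\tag{2}$$

Fix a variance floor $v_0\in(0,1/4)$. The *price of an unknown reference* is

$$\Pi_k(d,T)=\sup_g\ \inf_{\text{procedures}}\ \sup_{p:\,\mathrm{Var}_p g\ge v_0}\ \frac{T\,\mathrm{MSE}_p}{\Gamma_k(p,g)}.\tag{3}$$

The outer supremum is over losses for which such laws exist. The limit $k$ restricts only the oracle.

## 3 THE SHARP PRICE

**Theorem 1 (Price and threshold).** *Let $d\to\infty$ and $T\ge d\ln^2d$. The following hold for both batch and sequential procedures.*

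1. *$\Pi_d(d,T)=(1+o(1))\max\{1,d/L\}$.*
2. *If $L+\sqrt L\le k-1$, then $\Pi_k(d,T)=(1+o(1))\,d/L$.*
3. *If $(L-k)/\ln d\to\infty$, then $\Pi_k(d,T)\to1$.*

At a polynomial budget $T=d^{\,c}$ with fixed $c>1$, the unrestricted price is asymptotic to $d/((c-1)\log_2d)$. A bounded price requires a budget exponential in $d$.

For $\ln d\ll k\ll d$, the last two statements give an abrupt transition. The price is asymptotic to $d/k$ at $L=k-2\sqrt k$, and tends to one at $L=k+\sqrt{k\ln d}$. Appendix E derives the theorem from the next two sections.

## 4 SAVINGS THAT CANNOT BE LEARNED

Write $\chi$ for the product of the coordinates of its argument, and take $g=(1+\chi)/2$. This is the target-policy loss in equation (27) of JMD. Call the first $\ell<d$ coordinates the *key*. For a table $\xi:\{-1,1\}^\ell\to\{-1,1\}$ and $0<\eta\le1$, define

$$p_\xi(x)=2^{-d}\{1+\eta\,\xi(x_{[\ell]})\chi(x)\}.\tag{4}$$

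**Theorem 2 (Hidden-table lower bound).** *Fix $\eta\in(0,1]$. Let $d$, $N$, and $2^\ell/N$ tend to infinity, with $\ell<d$. Assume that either $\eta=1$ and $\ell=o(d)$, or $2^\ell/(d^3T)\to\infty$. For every sequential procedure there is a table $\xi$ such that $\mathrm{Var}_{p_\xi}g>v_0$ and*

$$T\,\mathrm{MSE}_{p_\xi}\ge(1-o(1))\frac d4,\qquad \Gamma_\ell(p_\xi,g)\le\frac14\Big(\eta\sqrt\ell+\sqrt{(1-\eta^2)d}\Big)^2.$$

The proof gives the table independent entries with an unknown mean. Unless two records have nearly the same key, only full audits carry information about that mean (Appendix C). The key coordinates are known, and every law in (4) obeys JMD's envelope $p\le2p_0$ for uniform $p_0$. The difficulty therefore lies in learning the reconstruction.

**Corollary 3 (Limit on reference refinement).** *Fix $\eta\in(0,1)$. Let $d,N\to\infty$ with $\ln T=o(d)$. For the parity loss and every sequential procedure, some law with $(1-\eta)p_0\le p\le(1+\eta)p_0$ satisfies*

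$$T\,\mathrm{MSE}_p\ge\frac{1-o(1)}{1-\eta^2}\,\Gamma_d(p,g).$$

This is Theorem 2 with $\ell=\lceil5\log_2T\rceil$. JMD's Proposition 6 attains the factor $(1+\eta)/(1-\eta)$ on the same class without learning. At these budgets, no procedure asymptotically improves that factor by more than $(1+\eta)^2<4$.

The obstruction also occurs for JMD's logistic example.

**Proposition 4 (Logistic gate).** *Let $g(x)=\sigma(0.7+\beta^\top x)$, where $\sigma$ is the logistic function and all $\beta_i\in[0.2,0.8]$. Let $d,N\to\infty$ with $\ell=\lceil L+\sqrt L\rceil\le d/20$. Eventually, every sequential procedure has a law $p$ with $T\,\mathrm{MSE}_p\ge10^{-5}d$ and $\Gamma_\ell(p,g)\le\ell/4$.*

## 5 LEARNING A DESIGN WITHOUT A DENSITY ENVELOPE

### 5.1 A TAPERED TREE OF AUDITS

Fix $k$, an integer $m\ge1$, and a real $J\ge m$. Put $D=2^m$ and define

$$\phi(t)=t\,\psi(|t|),\qquad \psi(u)=\min\Big\{1,\max\Big\{0,\ 1-\frac1J\ln\frac u{2D}\Big\}\Big\},\qquad\psi(0)=1.\tag{5}$$

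The map $\phi$ is the identity on $[-2D,2D]$ and vanishes for $|t|\ge2De^J$.

A *tree* consists of an intercept $\zeta\in[0,1]$ and a complete binary tree with $D$ leaves. Leaf $i$ carries a nonempty set $A_i$ of size at most $k$ and a real function $W_i$ of $x_{A_i}$. At any node $v$, let $A_v$ be the union of the leaf sets below it and $W_v$ the sum of the leaf functions. For a leaf $i$, and for an internal node $v$ with children $v',v''$, put

$$f_i=\frac{\phi(W_i)}D,\qquad f_v=\frac{\phi(W_v)-\phi(W_{v'})-\phi(W_{v''})}D,\qquad f_0=g-\zeta-\frac{\phi(W_{\rm root})}D.\tag{6}$$

Set $A_0=[d]$. These $2D$ components telescope to $g-\zeta$. Each $f_j$ can be evaluated from the audit $A_j$, and $|f_j|\le6e^J$.

In a *grid tree*, the intercept and all leaf values are multiples of $1/(4D)$, and $|W_i|\le12D^2e^J$. There are finitely many grid trees. Put

$$\tau=\tfrac14D^{-3/2},\qquad n_0=\big\lceil24^4e^{4J}D^7(k\ln d+9J2^k)\big\rceil.\tag{7}$$

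**Algorithm 1** Paid selection of a tapered tree

1. Fully audit $n_0$ records. Let $\|f\|_{\rm pil}$ be the root mean square of $f$ on them.
2. For each grid tree, put $s_j=\|f_j\|_{\rm pil}+\tau$ and $S=\sum_j\sqrt{|A_j|}\,s_j$. Select a tree minimizing $S$.
3. Put $b=(T-dn_0)/(T-n_0)$ and $q_j=bs_j/(S\sqrt{|A_j|})$.
4. On each remaining record, choose $j$ with probability $q_j$, audit $A_j$, and score $\zeta+f_j/q_j$. With the remaining probability, read nothing and score $\zeta$.
5. Return the mean of these $T-n_0$ scores.

**Theorem 5 (Distribution-free oracle inequality).** *If $T>dn_0$, Algorithm 1 meets the budget and is unbiased under every law. For any $p$ and any functions $h_A(x_A)$ with $1\le|A|\le k$, put*

$$\Lambda=\sum_A\sqrt{|A|}\,\mathrm{sd}_p(h_A),\qquad\rho=\sqrt d\ \mathrm{sd}_p\Big(g-\sum_Ah_A\Big).$$

*Then*

$$\sqrt{(T-dn_0)\,\mathrm{MSE}_p}\le\Big(1+\frac{3m}J\Big)(\Lambda+\rho)+(2\Lambda+3)\sqrt{d/D}.\tag{8}$$

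The theorem needs no lower bound on state probabilities and no upper bound on the functions $h_A$. Its proof samples the leaves from the oracle's decomposition. Because $\phi$ is nearly additive, each level of corrections adds only a fraction $3/J$ of the original cost (Appendix D).

For $\epsilon\in(0,1)$, choose $D\in[d/\epsilon^2,2d/\epsilon^2)$ and $J=m/\epsilon$. Taking the infimum in (8) gives, for an absolute constant $C$,

$$n_0\le2^k(d/\epsilon)^{C/\epsilon},\qquad\sqrt{(T-dn_0)\,\mathrm{MSE}_p}\le(1+5\epsilon)\sqrt{\Gamma_k(p,g)}+3\epsilon.\tag{9}$$

### 5.2 THE ORACLE'S MENU IS NOT ENOUGH

Algorithm 1 audits unions that the oracle may never use. For $k=1$, the oracle's partial audits involve only $d$ linear coefficients. One might expect that estimating them and keeping the same menu would suffice.

**Theorem 6 (Menu separation).** *Let $g=(1+\chi)/2$ and $7\le L\le d/3-2$. For every batch procedure that uses only empty, single-coordinate, and full audits, there is a law $p$ with*

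$$\mathrm{Var}_p\,g\ge\frac14-\frac1N,\qquad\Gamma_1(p,g)\le16L^2,\qquad T\,\mathrm{MSE}_p\ge\frac d{1024L}.$$

When $\ln d\ll L\ll d^{1/3}$, every procedure confined to the oracle's menu has worst-case ratio at least $d/(2^{14}L^3)\to\infty$. Theorem 1 shows that the ratio tends to one when unions are allowed. The construction in Appendix F forces coefficients to double along a chain of increasingly rare records.

## 6 DISCUSSION

Two different things limit a paid pilot. A table with more entries than the budget can inspect cannot be learned, and this determines the worst-case price. Cancellation on rare records can defeat even a linear reconstruction, but a larger audit menu removes that obstacle.

The results concern one scalar risk, binary coordinates, and unit costs. The hard laws change with the budget, so the lower bounds are consistent with asymptotic efficiency at a fixed law. They do not explain the numerical values in JMD's four-coordinate experiments. Algorithm 1 has large constants and searches a very large class. We do not determine the best dependence on $\epsilon$ in (9), or the exact threshold when $k=O(\ln d)$.

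## REFERENCES

Anonymous. Joint measurement design for prediction under observation-policy shift. Manuscript under review for ICLR 2027, 2026.

T. B. Berrett. Efficient estimation with incomplete data via generalised ANOVA decompositions. arXiv:2409.05729, 2024.

C. Cowen-Breen, A. Agarwal, S. Bates, W. W. Cohen, J. Eisenstein, A. Globerson, and A. Fisch. Multiple-prediction-powered inference. arXiv:2603.27414, 2026.

M. B. Giles. Multilevel Monte Carlo methods. *Acta Numerica*, 24:259–328, 2015.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

N. J. Kalton and N. T. Peck. Twisted sums of sequence spaces and the three space problem. *Transactions of the American Mathematical Society*, 255:1–30, 1979.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5, 1981.

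J. M. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16:285–319, 1997.

D. Schaden and E. Ullmann. On multilevel best linear unbiased estimators. *SIAM/ASA Journal on Uncertainty Quantification*, 8:601–635, 2020.

Y. Xu, V. Keshavarzzadeh, R. M. Kirby, and A. Narayan. A bandit-learning approach to multifidelity approximation. *SIAM Journal on Scientific Computing*, 44, 2022. arXiv:2103.15342.

Z. Zeng, S. Balakrishnan, Y. Han, and E. H. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.

## A COMPARISON WITH EARLIER RESULTS

Table 1: The closest guarantees and what is added here.

| Work | Established result | Difference here |
|---|---|---|
| JMD, Proposition 6 and Theorem 10 | An oracle comparison for a multiplicatively accurate reference, and a budget lower bound for a one-parameter parity family. | Theorem 5 needs no reference. Theorem 2 separates every learner from the oracle. |
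| Cowen-Breen et al. (2026) | Minimax allocation with known covariance. Their stability bound scales with the inverse of its smallest eigenvalue. | Our guarantee has no conditioning parameter. Theorem 6 shows that such a guarantee can fail on the oracle's own menu. |
| Berrett (2024) | Local asymptotic efficiency through a decomposition like (1), at a fixed law and fixed sampling proportions. | The proportions are learned, the dimension grows, and the comparison is uniform over laws. |
| Xu et al. (2022) | Large-budget optimality among uniform-exploration policies, under a linear model. | The lower bounds in Section 4 cover all sequential procedures. The upper bound assumes no regression model. |
| Robins & Ritov (1997); Zeng et al. (2024) | Limits on covariate adjustment with unrestricted or many-valued covariates. | Measurements are chosen and charged, and the resulting efficiency loss has a sharp constant. |

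## B DESIGNS FROM DECOMPOSITIONS

Throughout the appendices, $\|\cdot\|$ is the $L^2(p)$ norm.

Suppose $g=\zeta+\sum_jf_j$, where $f_j$ depends on a nonempty set $A_j$. Take any $s_j>0$ and $b\in(0,1]$, and define $S$, $q_j$, and the score as in Algorithm 1. Then $\sum_jq_j\le\sum_jq_j|A_j|=b$. The design is therefore feasible and costs $b$ per record. Its audit expectation is $g$ at every state, and

$$\mathrm{Var}(\text{score})\le\sum_j\frac{\|f_j\|^2}{q_j}=\frac Sb\sum_j\sqrt{|A_j|}\,\frac{\|f_j\|^2}{s_j}.\tag{10}$$

If $s_j\ge\|f_j\|$ for all $j$, this is at most $S^2/b$.

To verify (1), center each $h_A$, take $b=1$, and let $s_A$ decrease to $\mathrm{sd}_p(h_A)$. This shows that the infimum of the oracle's score variance is at most $\Gamma_k$.

Conversely, suppose a design uses audit $A$ with probability $q_A$ and then scores $Z_A(x_A)$. The functions $h_A=q_AZ_A$ sum to $g$, and the constant $h_\emptyset$ can be absorbed into $h_{[d]}$. Conditioning on the audit and applying Cauchy–Schwarz with $\sum_Aq_A|A|\le1$ gives

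$$\mathrm{Var}(\text{score})\ge\sum_{A:q_A>0}\frac{\mathrm{Var}_p\,h_A}{q_A}\ge\Big(\sum_A\sqrt{|A|}\,\mathrm{sd}_p(h_A)\Big)^2\ge\Gamma_k.$$

## C LOWER BOUNDS FOR SEQUENTIAL PROCEDURES

### C.1 TRANSCRIPTS AND THE VAN TREES INEQUALITY

We may assume that $\widehat R\in[0,1]$ and that no coordinate of a record is read twice. There are then finitely many transcripts, and the estimate is a randomized function of the transcript. If $A_t$ is the set finally read on record $t$, a transcript has probability

$$c\prod_{t=1}^Tp(X_{A_t}=x_{t,A_t}).\tag{11}$$

Here $c$ is the product of the procedure's decision probabilities and does not depend on $p$. If we afterward disclose further coordinates, chosen from the transcript, (11) holds with the enlarged sets.

We use the following form of the van Trees inequality (Gill & Levit, 1995). Suppose a finite-valued observation has probabilities that are smooth and positive for $|\theta-\theta_0|\le a$, with Fisher information at most $I$. Give $\theta$ the density $a^{-1}\cos^2\{\pi(\theta-\theta_0)/(2a)\}$ on that interval. Every randomized estimator then satisfies

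$$\mathbb E(\widehat\theta-\theta)^2\ge(I+\pi^2/a^2)^{-1}.\tag{12}$$

In this setting, Fisher information is the expected negative second derivative of the log likelihood.

### C.2 THE HIDDEN TABLE

**Lemma 7 (Information about the table mean).** *In (4), let the entries of $\xi$ be independent with mean $\theta$, where $|\theta|\le a<1$. The transcript of any sequential procedure has Fisher information*

$$I(\theta)\le\frac1{(1-a)^2}\min\Big\{\frac T{d-\ell},\ \ \eta^2N+\frac{2d^2T^2}{2^\ell}\Big\}.$$

*Proof.* Disclosure cannot decrease Fisher information. The budget holds under each $p_\xi$, and hence under their mixture. Call a record *deep* if all its $d-\ell$ non-key coordinates are read. For any other record, summing over an unread non-key coordinate removes $\chi$ from (4). Its factor in (11) therefore does not depend on $\xi$.

For the first bound, disclose every deep record completely, together with the table entry at its key. Let $\mathcal K$ be the set of these keys. As a function of $\theta$, the likelihood is proportional to $\prod_{u\in\mathcal K}(1+\theta\xi(u))$. Its negative second log derivative is at most $|\mathcal K|/(1-a)^2$. The budget gives $\mathbb E|\mathcal K|\le T/(d-\ell)$.

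For the second bound, enlarge each deep but incomplete audit until only its first unread coordinate remains hidden. The *cell* $C_t$ of a deep record is the set of keys consistent with the enlarged observation. It is a single key for a full audit, and otherwise two keys of opposite parity. Let $y_t$ be the product of the non-key coordinates. The record's factor in (11) is proportional to

$$1+\frac{\eta y_t}{|C_t|}\sum_{u\in C_t}\xi(u)\chi(u).\tag{13}$$

Call a cell *isolated* if it meets the cell of no other deep record. Now let $\mathcal K$ be the union of the cells that are not isolated, and disclose $\xi$ on $\mathcal K$.

Average over the undisclosed entries. Isolated cells are disjoint from one another and from $\mathcal K$, so their factors average separately. For an isolated pair, (13) averages to one because the two parities cancel. For an isolated single key, it averages to $1\pm\eta\theta$, with an observed sign. The likelihood is thus proportional to

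$$\prod_{\text{isolated full audits}}(1\pm\eta\theta)\ \prod_{u\in\mathcal K}(1+\theta\xi(u)).$$

The expected number of full audits is at most $N$. Hence $(1-a)^2I(\theta)\le\eta^2N+\mathbb E|\mathcal K|$.

The true keys of the $T$ records are independent and uniform. Two cells can meet only if their true keys are within Hamming distance two. For a given pair of records, this has probability at most $d^22^{-\ell}$. There are at most $T^2/2$ pairs, and each contributes at most four keys to $\mathcal K$. Thus $\mathbb E|\mathcal K|\le2d^2T^22^{-\ell}$. □

*Proof of Theorem 2.* Under $p_\xi$, the conditional mean of $g$ given key $u$ is $h(u)=(1+\eta\xi(u))/2$. We have $\mathrm{sd}(h)\le\eta/2$ and $\mathrm{Var}(g-h)=(1-\eta^2)/4$. The decomposition $g=h+(g-h)$ gives the bound on $\Gamma_\ell$.

Apply (12) with $\theta_0=0$, $a=N^{-1/4}$, and $\widehat\theta=(2\widehat R-1)/\eta$. Under either assumption of the theorem, Lemma 7 gives $I\le(1+o(1))\eta^2N$. Therefore

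$$\mathbb E(\widehat\theta-\theta)^2\ge\frac{1-o(1)}{\eta^2N}.$$

Let $\bar\xi$ be the average table entry. Then $R_{p_\xi}=(1+\eta\bar\xi)/2$ and $\mathbb E(\bar\xi-\theta)^2\le2^{-\ell}=o(1/N)$. The triangle inequality in $L^2$ gives

$$\mathbb E\,\mathrm{MSE}_{p_\xi}=\frac{\eta^2}4\,\mathbb E(\widehat\theta-\bar\xi)^2\ge\frac{1-o(1)}{4N}.$$

Finally, $\mathrm{Var}_{p_\xi}g=(1-\eta^2\bar\xi^2)/4$. Since $a\to0$, Chebyshev's inequality shows that this is at most $v_0$ with probability $O(2^{-\ell})=o(1/N)$. The squared error is at most one, so such tables contribute $o(1/N)$ to the average. One of the remaining tables has the stated error. □

### C.3 THE LOGISTIC GATE

*Proof of Proposition 4.* Besides the key, reserve a block $\mathcal I$ of $s=\lfloor d/20\rfloor$ coordinates. For each key $u$, set the block to $-1$. The intercept, key, and block contribute at most $0.7+0.08d$ in absolute value to the logit. The remaining weights sum to at least $0.18d$. Flip the remaining coordinates from $-1$ to $1$, one at a time. The logit then crosses zero in steps of at most $1.6$. Hence some completion $z(u)$ has logit in $[-0.8,0.8]$. Flipping any one block coordinate of $z(u)$ raises $g$ by at least $0.4\,\sigma'(1.2)>0.07$.

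Let $\theta\in[1/4,1/2]$. Independently for each key, with probability $\theta$, flip a uniformly chosen block coordinate of $z(u)$. Let $p$ be uniform on the resulting $2^\ell$ records. The key determines the record, so $\Gamma_\ell(p,g)\le\ell/4$. Moreover,

$$\mathbb E[R_p\mid\theta]=\alpha+\delta\theta,\qquad\mathrm{Var}(R_p\mid\theta)\le2^{-\ell},$$

for known constants $\alpha$ and $\delta\ge0.07$.

Disclose the keys of all $T$ records. For key $u$, let $j_u$ count the distinct block coordinates inspected on records with that key. Its likelihood factor is $\theta/s$ if a flip was found, and $1-\theta j_u/s$ otherwise. If $F$ flips were found, the negative second log derivative is at most $16F+4\sum_uj_u/s$.

Given the past, a read finds a new flip with probability at most $\theta/\{s(1-\theta)\}\le1/s$. Thus $\mathbb EF\le T/s$, and the Fisher information is at most $20T/s$. Apply (12) to $(\widehat R-\alpha)/\delta$, with $a=1/8$. The triangle inequality gives

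$$\sqrt{\mathbb E\,\mathrm{MSE}_p}\ge\frac{0.07}{\sqrt{20T/s+64\pi^2}}-2^{-\ell/2}=\frac{0.0035-o(1)}{\sqrt N}.$$

Since $0.0035^2>10^{-5}$, the result follows. □

Some of our hard laws have zero entries. This is inessential. By (11), $\mathrm{MSE}_p$ is continuous in $p$, and (1) makes $\Gamma_k$ upper semicontinuous. Mixing in a sufficiently small uniform component gives full support with an arbitrarily small loss in the lower bounds on the ratio.

## D THE TAPERED-TREE ORACLE INEQUALITY

### D.1 NEAR ADDITIVITY

The next estimate is a form of the quasi-additivity used by Kalton & Peck (1979).

**Lemma 8 (Taper).** *The map $\phi$ is odd and 1-Lipschitz. For $u=|s|+|t|$,*

$$|\phi(s+t)-\phi(s)-\phi(t)|\le\frac uJ\,\mathbf 1\{u>2D\}.$$

*Proof.* The map is continuous. Its piecewise derivative is $1$, $\psi(|t|)-1/J$, or $0$, and lies in $[-1,1]$. If $u\le2D$, it acts as the identity on all three arguments.

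Otherwise, the numbers $s,t,-s-t$ sum to zero. Summing over these three values of $z$ gives

$$\phi(s)+\phi(t)-\phi(s+t)=\sum_zz\{\psi(|z|)-\psi(u)\}.$$

Each nonzero summand has the sign of $z$. Its magnitude is at most $|z|\ln(u/|z|)/J\le u/(eJ)$. At most two nonzero summands share a sign, so the sum has magnitude at most $2u/(eJ)\le u/J$. □

### D.2 A GOOD TREE EXISTS

Define the *cost* of a tree as $\sum_j\sqrt{|A_j|}\,\|f_j\|$.

**Lemma 9 (Bounded decomposition).** *With $\Lambda$ and $\rho$ as in Theorem 5, some grid tree has cost at most*

$$C_*=\Big(1+\frac{3m}J\Big)(\Lambda+\rho)+(2\Lambda+1)\sqrt{d/D}.$$

*Proof.* Center every $h_A$ and discard those of norm zero. Put $G=\sum_Ah_A$ and $r=g-R_p-G$, so that $\rho=\sqrt d\,\|r\|$. Start with $\zeta=R_p$. If $\Lambda=0$, take all leaf functions to be zero. The cost is then $\rho$, and only the rounding step below is needed. Assume now that $\Lambda>0$.

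*Sampling.* Put

$$Z=\sum_A\frac{\|h_A\|}{\sqrt{|A|}}\le\Lambda,\qquad w_A=\frac{\|h_A\|}{Z\sqrt{|A|}}.$$

Draw the leaf sets $A_i$ independently from $w$, and let $W_i=h_{A_i}/w_{A_i}$. Expectations in this proof refer to these draws. Direct calculation gives

$$\mathbb EW_i=G,\qquad\mathbb E|A_i|=\Lambda/Z,\qquad\mathbb E\|W_i\|^2=Z\Lambda,\qquad\mathbb E\big[\sqrt{|A_i|}\,\|W_i\|\big]=\Lambda.$$

For a node $v$ with $\nu$ leaves below it, put

$$Y_v=W_v-\nu G,\qquad e_v=W_v-\nu(g-R_p)=Y_v-\nu r.$$

Independence gives $\mathbb E\|Y_v\|^2\le\nu Z\Lambda$. Also $\mathbb E|A_v|\le\nu\Lambda/Z$.

*Leaves.* Since $|\phi(t)|\le|t|$, their total expected cost is at most $\Lambda$.

*Internal nodes.* Since $|g-R_p|\le1$, we have pointwise

$$u:=|W_{v'}|+|W_{v''}|\le D+|e_{v'}|+|e_{v''}|.$$

If $u>2D$, it follows that $u\le2(|e_{v'}|+|e_{v''}|)$. Lemma 8 therefore gives

$$\|f_v\|\le\frac2{JD}\big(\|Y_{v'}\|+\|Y_{v''}\|+\nu\|r\|\big).$$

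By Cauchy–Schwarz,

$$\mathbb E\big[\sqrt{|A_v|}\,\|Y_{v'}\|\big]\le\sqrt{\nu\Lambda/Z}\,\sqrt{\nu Z\Lambda/2}=\nu\Lambda/\sqrt2,$$

and the same holds for $v''$. Use $|A_v|\le d$ for the term containing $r$. The expected cost of the node is at most $3\nu(\Lambda+\rho)/(JD)$. On each of the $m$ internal levels, the values of $\nu$ sum to $D$. The total is at most $3m(\Lambda+\rho)/J$.

*Full-audit component.* The map $\phi$ fixes $D(g-R_p)$ and is 1-Lipschitz. Hence $|f_0|\le|e_{\rm root}|/D$, and

$$\mathbb E\big[\sqrt d\,\|f_0\|\big]\le\rho+\sqrt{dZ\Lambda/D}\le\rho+\Lambda\sqrt{d/D}.$$

*Clipping.* Clip every leaf function to $[-K,K]$, where $K=12D^2e^J$. The components change only on $\mathcal B=\{x:\max_i|W_i(x)|>K\}$. Markov's inequality gives $\mathbb E\,p(\mathcal B)\le D\Lambda^2/K^2$. Each new component is bounded by $6e^J$, so its norm grows by at most $6e^J\sqrt{p(\mathcal B)}$. The expected total cost grows by at most

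$$2D\sqrt d\cdot6e^J\cdot\frac{\sqrt D\,\Lambda}K=\Lambda\sqrt{d/D}.$$

*Rounding.* Round the intercept and leaf values toward zero to multiples of $1/(4D)$. By the Lipschitz property, the sup-norm changes of the components sum to at most $1/(4D)$ over the leaves. They sum to at most $2/(4D)$ on each internal level, and $f_0$ changes by at most $2/(4D)$. The cost grows by at most $(2m+3)\sqrt d/(4D)\le\sqrt{d/D}$.

These bounds add to $C_*$. Some realization has cost at most its expectation. □

### D.3 THE PILOT FINDS A GOOD TREE

*Proof of Theorem 5.* Conditional on the pilot, Appendix B gives unbiasedness and expected total cost $dn_0+(T-n_0)b=T$.

A leaf has at most $d^k$ possible sets. Each of its at most $2^k$ values has at most $96D^3e^J+1\le e^{8J}$ possibilities, because $J\ge m\ge1$. There are $4D+1$ intercepts and $2D$ components per tree. Since $2D(4D+1)\le e^{2D}$, the number of components over all grid trees is at most $e^H$, where

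$$H=D(k\ln d+9J2^k)\ge36J.$$

Put $B=6e^J$. Equation (7) gives $n_0\ge HB^4/\tau^4$. Apply Hoeffding's inequality to each squared component, which lies in $[0,B^2]$. Outside an event of probability at most

$$2e^H\exp(-2n_0\tau^4/B^4)\le2e^{-36J},$$

every component satisfies $\big|\|f\|_{\rm pil}^2-\|f\|^2\big|\le\tau^2$.

On this good event, $\|f_j\|\le s_j\le\|f_j\|+2\tau$ in every grid tree. By Lemma 9, the selected tree has

$$S\le C_*+4D\tau\sqrt d=C_*+\sqrt{d/D}.$$

By (10), $T-dn_0$ times the conditional mean-squared error is at most $S^2$.

On the exceptional event, we still have $\tau\le s_j\le2B$. Equation (10) bounds the same quantity by

$$8D^2dB^3/\tau=6912\,D^{7/2}e^{3J}d.$$

Since $D\le e^J$ and $J\ge1$, multiplying by $2e^{-36J}$ leaves at most $d/D$. Consequently,

$$(T-dn_0)\,\mathrm{MSE}_p\le\big(C_*+\sqrt{d/D}\big)^2+d/D.$$

Taking square roots proves (8). □

## E PROOF OF THE SHARP PRICE

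*Proof of Theorem 1.* The budget assumption gives $L\to\infty$ and $\ln d\le2^{L/2}$. The upper bounds below use batch procedures, and the lower bounds hold for sequential procedures.

*Upper bound in parts 1 and 2.* Run Algorithm 1 with leaf size and parameters

$$k_0=\min\{d,\lfloor L-L^{2/3}\rfloor\},\qquad J=\sqrt L,\qquad D\in[L^2,2L^2).$$

Then $m/J\to0$ and

$$n_0\le2^{O(\sqrt L)}\big(2^{L/2}+2^{L-L^{2/3}}\big)=o(N).$$

Take any decomposition in (1) for the menu $\mathcal M_d$, and let $\gamma\ge\sqrt{v_0}$ be its objective value. Apply Theorem 5 to the terms with $|A|\le k_0$. The standard deviations of the other terms sum to at most $(\gamma-\Lambda)/\sqrt{k_0}$. Thus $\Lambda+\rho\le\gamma\sqrt{d/k_0}$. Since $k_0\le L$,

$$(2\Lambda+3)\sqrt{d/D}\le(2+3/\sqrt{v_0})\,\gamma\sqrt d/L=o\big(\gamma\sqrt{d/k_0}\big).$$

These estimates are uniform in $g$, $p$, and the decomposition. Therefore

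$$\Pi_k\le\Pi_d\le(1+o(1))\,d/k_0=(1+o(1))\max\{1,d/L\}.$$

*Upper bound in part 3.* For each fixed $\epsilon$, the pilot in (9) satisfies $dn_0/T\le2^{k-L}(d/\epsilon)^{C/\epsilon}\to0$. By (2), $\limsup\Pi_k\le(1+5\epsilon+3\epsilon/\sqrt{v_0})^2$. Let $\epsilon$ decrease to zero.

*Lower bound in part 2.* Take $\eta=1$ and $\ell=\lceil L+\sqrt L\rceil\le k-1$. Then $2^\ell/N\to\infty$. Along any subsequence with $L\le\sqrt d$, we have $\ell=o(d)$. Along any subsequence with $L>\sqrt d$, we have $2^\ell/(d^3T)\ge2^{d^{1/4}}/d^4\to\infty$. Theorem 2 applies in both cases. Since $\Gamma_k\le\Gamma_\ell\le\ell/4$ and $\ell/L\to1$, it gives $\Pi_k\ge(1-o(1))\,d/L$.

*Remaining lower bounds.* Let $g=(1+x_1)/2$. Give $X_1$ mean $\theta$, and make the other coordinates independent and uniform. Then $\Gamma_k\le1/4$. All $T$ complete records together have information $T/(1-\theta^2)$. Equation (12) with $\theta_0=0$ and $a=T^{-1/4}$ gives $\Pi_k\ge1-o(1)$, since these laws eventually meet the variance floor. This completes part 3.

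For part 1, use part 2 when $L+\sqrt L\le d-1$. Otherwise $\max\{1,d/L\}=1+o(1)$, and the last bound suffices. □

## F A DOUBLING CHAIN OF RARE RECORDS

*Proof of Theorem 6.* Let $M$ be the least positive integer with

$$N(3M+2)4^{-M}\le1/4.\tag{14}$$

The assumptions give $2\le M\le\lceil L\rceil$. Hence $3M+1\le4L$ and $3M+3\le d$.

*Construction.* Name $3M+1$ head coordinates $a_0,\dots,a_M$ and $b_j,c_j$ for $0\le j<M$. Identify a head configuration with its set $z$ of positive coordinates. Define weights on $3M+2$ configurations by

$$w(\{a_0\})=1,\qquad w(\{a_M\})=-2^{-M},$$

$$w(\{a_j,b_j\})=w(\{a_j,c_j\})=-2^{-j-1},\qquad w(\{b_j,c_j,a_{j+1}\})=2^{-j-1}\qquad(j<M).$$

Summation gives

$$\sum_zw(z)=0,\qquad\sum_zw(z)^2=2,\qquad\sum_{z\ni i}w(z)=0\quad\text{for every head coordinate }i.$$

Every listed weight has magnitude at least $2^{-M}$. Therefore

$$\bar p=w^2/2,\qquad p_\pm=w\,(w\pm2^{-M})/2$$

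are probability laws with the same single-coordinate marginals.

Given the head, draw the other coordinates uniformly subject to $g=\mathbf 1\{z=\{a_0\}\}$. At least two such coordinates remain, so each is marginally uniform. Single-coordinate audits thus have the same law under $\bar p$, $p_+$, and $p_-$. The two risks are $(1\pm2^{-M})/2$. Both variances equal $(1-4^{-M})/4$, which is at least $1/4-1/N$ by (14).

*The oracle.* For $j<M$, give $a_j$ the coefficient $2^j$, and give $b_j$ and $c_j$ the coefficient $-2^j$. Give $a_M$ the coefficient $2^M$ under $p_+$ and zero under $p_-$. Let $\lambda(z)$ be the sum of the coefficients in $z$.

Under the first choice, $\lambda=g$ on every listed configuration except $\{a_M\}$, which has zero $p_+$-mass. Under the second, the only exception is $\{b_{M-1},c_{M-1},a_M\}$, which has zero $p_-$-mass. The full-audit remainder $g-\lambda$ therefore has variance zero in both cases.

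A head coordinate with index $j$ is positive with probability at most $4^{-j}$. Each single-coordinate term of $\lambda$ thus has standard deviation at most one. It follows that $\Gamma_1(p_\pm,g)\le(3M+1)^2\le16L^2$.

*The procedure.* For one full record, the chi-squared bound on relative entropy gives

$$\mathrm{KL}(p_\pm\,\|\,\bar p)\le\sum_z\frac{(p_\pm(z)-\bar p(z))^2}{\bar p(z)}=\frac{(3M+2)4^{-M}}2.$$

Let $Q_\pm$ and $\bar Q$ be the transcript laws. Only full audits contribute to their divergence, and their expected number is at most $N$. The chain rule and (14) give $\mathrm{KL}(Q_\pm\,\|\,\bar Q)\le1/8$. Pinsker's inequality and the triangle inequality give $\mathrm{TV}(Q_+,Q_-)\le1/2$.

Test between the two laws by choosing the risk nearer to $\widehat R$. Under one of them, this test errs with probability at least $1/4$. On that event, $|\widehat R-R_p|\ge2^{-M-1}$. For that law, $\mathrm{MSE}_p\ge4^{-M}/16$. Minimality in (14) gives $4^{-M}>1/\{16N(3M-1)\}$. Hence

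$$T\,\mathrm{MSE}_p\ge\frac d{256(3M-1)}\ge\frac d{1024L}.\qquad\square$$
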